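# Independent Types Identify Nonparametric Peer Effects up to the Direction of Influence in Stable Pairs and Moderately Interacting Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random assignment to peer groups makes members' predetermined types independent. We ask what this independence identifies when each continuous outcome is an unknown, smooth, nonseparable function of all peers' outcomes, increasing in a scalar type. We assume a unique equilibrium and a positive outcome density, and we use no instruments. In stable pairs, and in groups of any size whose matrix of marginal peer effects has spectral norm at most 1/2, only the direction of influence is left undetermined. The outcome distribution and the antisymmetric part of that matrix together determine all response functions, so reciprocal peer effects are nonparametrically identified. For pairs we characterize the restrictions on marginal effects that yield identification. The identification result extends to arbitrary contextual effects of observed characteristics and to urn-specific type distributions, given four groups per urn. Under the norm bound, an explicit inequality limits the error from a misspecified direction or dependent types. It also shows that, in one urn with bounded outcomes, smooth reciprocal effects can be estimated at the rate of density estimation, which is minimax optimal for pairs.

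**Keywords:** Peer effects; Conditional random assignment; Reflection problem; Nonparametric identification; Simultaneous equations.

## 1 Introduction

Much of the evidence on peer effects comes from settings in which people are randomly allocated to groups within an urn, such as college roommates (Sacerdote, 2001). Randomization removes sorting, but it leaves the simultaneity behind the reflection problem (Manski, 1993). One line of work addresses simultaneity through the independence of members' unobservables (Lee, 2007; Graham, 2008; Kuersteiner, Prucha and Zeng, 2023). Most recently, Zeng (2026) shows that independence separates endogenous from contextual effects in the linear-in-means model. That result allows urn effects and unknown heteroskedasticity, and it needs neither instruments nor variation in group size.

These results leave open whether identification comes from independence or from linearity. The question matters for policy. With equal group sizes, the linear-in-means model implies that regrouping cannot change average outcomes. Without functional-form restrictions, however, independence is compatible with an infinite-dimensional family of structures (Hyvärinen and Pajunen, 1999).

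Our first contribution is to show how the members of this family differ. Let $\Lambda_{ij}(y)$ be the marginal effect of $j$'s outcome on $i$'s at the outcome profile $y$. We consider smooth models with monotone scalar types and a unique equilibrium. If $\Lambda$ has spectral norm at most $1/2$, then two observationally equivalent models with the same $\Lambda-\Lambda'$ are the same model. In the linear-in-means case this bound allows social multipliers up to two. For pairs, stability suffices, and the result is sharp: a restriction on $(\Lambda_{12},\Lambda_{21})\in(-1,1)^2$ identifies the nonparametric model if and only if it identifies the linear Gaussian one. The identification theorem extends to contextual effects and to urns with as few as four groups.

Our second contribution is quantitative. Under the norm bound, the $L^2$ distance between two models' marginal effects is controlled by their disagreement about direction and by the mutual information among their types. This gives a sensitivity analysis for correlated effects. It also shows that estimating reciprocal effects is a well-posed problem, unlike nonparametric instrumental variables (Newey and Powell, 2003).

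The closest earlier results are linear. Leamer (1981) describes the curve of slopes compatible with uncorrelated errors in two equations. Bhattacharjee and Jensen-Butler (2013) identify a spatial weights matrix from covariances under symmetry. De Paula, Rasul and Souza (2020) recover linear networks from covariates in panels. Among nonlinear results, Matzkin (2008) and Berry and Haile (2018) use instruments, Chernozhukov et al. (2021) fix the distribution of the unobservables, and Mooij et al. (2011) assume additive errors. In nonlinear independent component analysis, Hyvärinen and Pajunen (1999) and Buchholz, Besserve and Schölkopf (2022) obtain global results for conformal maps. The latter also obtain local results for maps with orthogonal Jacobian columns. To our knowledge, the results below are the first to identify nonseparable simultaneous equations globally from reciprocity.

Methodologically, we integrate the map between two candidate type vectors along coordinate lines, a device reminiscent of Knothe (1957). The resulting inequality involves the diagonal of the relative gain array of Bristol (1966). We bound this diagonal by a trace argument in the spirit of Korn's inequality. Dettling et al. (2023) use a related trace argument for linear Lyapunov models.

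Section 2 gives the model and the identification results, Section 3 treats estimation, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model and Identification

### 2.1 Model without Covariates

We begin with one urn. A group has $m\ge2$ members, whose outcomes satisfy
$$Y_i=h_i(Y_{-i},\epsilon_i),\qquad i=1,\dots,m. \tag{1}$$
The response function $h_i$ is unknown and strictly increasing in the unobserved type $\epsilon_i$. It need not depend on peers through their mean or any other index. Solving equation $i$ for the type gives $\epsilon_i=e_i(Y)$, so the map $e=(e_1,\dots,e_m)$ describes the model. Let $\mathcal Y\subseteq\mathbb R^m$ be a product of open intervals, and write $\partial_j$ for the derivative in the $j$th argument.

**Assumption 1.** The map $e$ is a $C^1$ diffeomorphism from $\mathcal Y$ onto a product of open intervals, and $\partial_ie_i>0$ for all $i$.

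We call such a map a *structure*. Invertibility means that every type profile has one equilibrium.

**Assumption 2.** $Y$ has a density that is positive almost everywhere on $\mathcal Y$, and the components of $\epsilon=e(Y)$ are independent.

The marginal distribution functions $F_i$ of the types are unknown and may differ. As in Zeng (2026), independence excludes common group shocks. Section 2.3 relaxes it.

The marginal peer effects and their *asymmetry* are
$$\Lambda_{ij}(y)=\frac{\partial h_i}{\partial y_j}=-\frac{\partial_je_i(y)}{\partial_ie_i(y)}\quad(j\ne i),\qquad \Lambda_{ii}=0,\qquad A(y)=\Lambda(y)-\Lambda(y)'.$$
The entry $A_{ij}$ measures how much more $i$ follows $j$ than $j$ follows $i$. A structure is *reciprocal* if $A\equiv0$. For $m=2$, it is *stable* if $|\Lambda_{12}\Lambda_{21}|<1$ everywhere. We write $\|\cdot\|_{\rm op}$ for the spectral norm and $|\cdot|$ for the Euclidean or Frobenius norm.

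To interpret asymmetry, suppose that member $i$ maximizes $b_i(y_i,\epsilon_i)+V(y)$. Let $w_i(y)>0$ be minus the second derivative of this payoff in $y_i$, evaluated at $\epsilon_i=e_i(y)$. The first-order conditions give
$$w_i\Lambda_{ij}=\partial_i\partial_jV=w_j\Lambda_{ji}. \tag{2}$$
Direction is then determined by the ratios of the members' payoff curvatures. For example, take $b_i=\epsilon_iy_i-y_i^2/2$ and $V=y'Wy/2+g(\mathbf 1'y)$, where $g$ is unknown and $W$ is an unknown symmetric matrix with zero diagonal. This model is reciprocal and contains the linear-in-means model. In pairs, one can also add an unknown conformity term $k(y_1-y_2)$.

Two structures $e$ and $\tilde e$ are *observationally equivalent* if both satisfy Assumption 2 for the same $Y$. They *agree* if
$$F_i\circ e_i=\tilde F_i\circ\tilde e_i\quad\text{on }\mathcal Y\text{ for every }i.$$
Structures that agree differ only in how types are labeled. They assign each individual the same type rank and the same response to any profile of peer outcomes.

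**Theorem 2.1 (Identification).** *Let $e$ and $\tilde e$ be observationally equivalent structures. They agree if any one of the following conditions holds.*

*(i) $m=2$, both are stable, and $(\Lambda_{12}-\tilde\Lambda_{12})(\Lambda_{21}-\tilde\Lambda_{21})\ge0$ at every $y$.*

*(ii) $m\ge2$, and at every $y$ we have $\|\Lambda\|_{\rm op}\le1/2$, $\|\tilde\Lambda\|_{\rm op}\le1/2$ and $A=\tilde A$.*

*(iii) $m\ge2$, and at every $y$ both matrices are nonnegative with spectral radius below one, and one is entrywise at least as large as the other. Which one is larger may depend on $y$.*

Part (ii) says that the outcome distribution and the asymmetry determine the model. In particular, reciprocal structures satisfying the norm bound are globally identified, with no knowledge of the network or the functional form. There is no genericity condition, and Gaussian types are allowed.

Part (i) says that two distinct stable explanations of data on pairs must disagree about who follows whom. At some profile, one of them has a larger effect of member 2 on member 1 and a smaller effect in the other direction. Part (iii) covers $\Lambda(y)=\lambda(y)W(y)$, with a known, possibly directed, row-stochastic $W(y)$ and an unknown intensity $\lambda(y)\in[0,1)$.

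### 2.2 The Role of Direction

For pairs, the condition in Theorem 2.1 cannot be improved. Call a set $\mathcal C\subset\mathbb R^2$ a *chain* if $(a-\tilde a)(b-\tilde b)\ge0$ for all $(a,b),(\tilde a,\tilde b)\in\mathcal C$.

**Theorem 2.2 (Characterization for pairs).** *Let $\mathcal Y=\mathbb R^2$ and $\mathcal C\subseteq(-1,1)^2$. Consider the structures with $(\Lambda_{12}(y),\Lambda_{21}(y))\in\mathcal C$ for all $y$. The following are equivalent.*

*(i) Any two of them that are observationally equivalent agree.*

*(ii) Any two linear ones that are observationally equivalent for a Gaussian $Y$ agree.*

*(iii) $\mathcal C$ is a chain.*

In this sense linearity adds no identifying power. The next result shows that, near the uniform density, the outcome density and the asymmetry can be prescribed separately.

**Proposition 2.1.** *Let $\mathcal Y=(0,1)^2$ and $\beta\in(0,1)$. There is $\delta>0$ with the following property. Let $p$ be a density and $a_0$ a function that vanishes on the boundary of $\mathcal Y$, with $\|p-1\|_{C^\beta}+\|a_0\|_{C^\beta}<\delta$. Then exactly one stable structure with independent uniform types on $(0,1)$ has outcome density $p$ and $A_{12}=a_0$.*

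For such densities, reciprocity identifies the model and places no restriction on the data.

### 2.3 Misspecified Direction and Correlated Effects

We now drop independence. Let $\operatorname{MI}$ denote mutual information, and define
$$\mathcal I(e)=\sum_{i=1}^m\operatorname{MI}(\epsilon_i;\epsilon_{-i}),\qquad \|M\|_P=\big(\operatorname E|M(Y)|^2\big)^{1/2}.$$
Thus $\mathcal I(e)=0$ exactly when the types are independent.

**Theorem 2.3 (Error bounds).** *Let $e$ and $\tilde e$ be structures, and let $Y$ have any density on $\mathcal Y$.*

*(i) If $\|\Lambda\|_{\rm op},\|\tilde\Lambda\|_{\rm op}\le\rho\le1/2$ everywhere, then*
$$\|\Lambda-\tilde\Lambda\|_P\le C(\rho)\Big[\|A-\tilde A\|_P+\sqrt{2\mathcal I(e)+2\mathcal I(\tilde e)}\Big],\qquad C(\rho)=\frac{1+\rho}{\sqrt{2-16\rho^2/5}-2\rho}. \tag{3}$$

*(ii) Suppose $m=2$ and both structures are reciprocal, with marginal effects $\lambda(y),\tilde\lambda(y)\in(-1,1)$. Then*
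$$2\operatorname E\log\cosh\big(\operatorname{artanh}\lambda(Y)-\operatorname{artanh}\tilde\lambda(Y)\big)\le\operatorname{MI}(\epsilon_1;\epsilon_2)+\operatorname{MI}(\tilde\epsilon_1;\tilde\epsilon_2).$$

The constant in (3) depends on neither the group size nor the type distributions. We have $C(0)=1/\sqrt2$, $C(0.2)<1.25$ and $C(0.5)<16$.

Suppose a researcher finds a reciprocal structure with independent types that fits the data exactly. If it and the true structure satisfy the norm bound, the error in the marginal effects is at most $C(\rho)[\|A\|_P+\sqrt{2\mathcal I(e)}]$. The first term is due to unequal influence. The second is due to common shocks or sorting.

**Remark 2.1.** Theorems 2.1(ii) and 2.3(i) remain true with $\Lambda$ and $\tilde\Lambda$ replaced throughout by $D\Lambda D^{-1}$ and $D\tilde\Lambda D^{-1}$, for a common continuous positive diagonal matrix $D(y)$. Take $D=\operatorname{diag}(\sqrt{w_i})$. It follows that the games in (2) are identified when the curvature ratios are known and $\Lambda$ has spectral radius at most $1/2$.

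If one knows only that $w_i/w_j\le\kappa$ for all $i,j$, then $|A|\le(\kappa-1)|\Lambda|$. Under the norm bound in Theorem 2.3(i), any two observationally equivalent games of this kind therefore satisfy
$$\|\Lambda-\tilde\Lambda\|_P\le C(\rho)(\kappa-1)\big(\|\Lambda\|_P+\|\tilde\Lambda\|_P\big).$$

### 2.4 General Model

We now add observed characteristics $X=(X_1,\dots,X_m)$ and urn effects. The model is
$$Y_i=h_i(Y_{-i},X_i,X_{-i},\epsilon_i),\qquad\text{equivalently}\qquad\epsilon=e(Y,X).$$
The map $e$ is measurable and common to all urns. Each $e(\cdot,x)$ is a structure on $\mathcal Y$ whose range does not depend on $x$. The dependence on $X_{-i}$, which is the contextual effect, is unrestricted. Each urn has a latent state $\alpha$ of any dimension, with unknown distribution.

**Assumption 3.** Given $\alpha$, the groups in an urn are i.i.d., and the following hold within a group.

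(a) The pairs $(X_i,\epsilon_i)$ are independent across $i$.

(b) Given $X$, $Y$ has a density that is positive almost everywhere on $\mathcal Y$.

(c) The law of $X$ has the same null sets as a fixed measure $\mu$.

Part (a) holds when members are drawn independently from an urn-specific population. Apart from (b) and (c), that population may differ across urns in any way. Additive urn effects and urn-specific heteroskedasticity are special cases.

**Theorem 2.4 (Contextual effects and finite urns).** *Suppose two models satisfying Assumption 3 imply the same joint distribution of $(Y,X)$ for four groups from one urn. Suppose that, for $\mu$-almost every $x$, the structures $e(\cdot,x)$ and $\tilde e(\cdot,x)$ satisfy one of conditions (i)–(iii) of Theorem 2.1. Then there are functions $\phi_i$, strictly increasing in their first argument, such that*
$$\tilde e_i(y,x)=\phi_i\big(e_i(y,x),x_i\big)\quad\text{for all }y\text{ and }\mu\text{-almost every }x.$$

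Consider a member observed at $(Y,X)$. Her outcome under peer outcomes $y_{-i}$ and peer characteristics $x_{-i}$ is the value $y_i$ that solves
$$e_i(y_i,y_{-i},X_i,x_{-i})=e_i(Y,X).$$
This equation is unchanged by $\phi_i$. Endogenous and contextual effects are therefore identified separately, for each individual.

## 3 Estimation

We return to one urn without covariates and take the types to be independent and uniform on $(0,1)$. For reciprocal pairs, each equation can be recovered on its own from a concave maximization problem. Define
$$\ell(\varphi)=\log(\partial_1\varphi+\partial_2\varphi)+\log(\partial_1\varphi-\partial_2\varphi).$$

**Proposition 3.1.** *Let $m=2$, and let $e$ be stable and reciprocal. For every $C^1$ function $\varphi:\mathcal Y\to(0,1)$ with $\partial_1\varphi>|\partial_2\varphi|$,*
$$\operatorname E\big[\ell(\varphi)(Y)-\ell(e_1)(Y)\big]\le0,$$
*with equality only if $\varphi=e_1$.*

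For rates of convergence, let $\mathcal Y=(0,1)^m$, $s>0$ and $L>1$. Let $\mathcal S$ be the class of reciprocal structures from $\mathcal Y$ onto itself that have Hölder norm $\|e\|_{C^{s+1}}\le L$, $\partial_ie_i\ge1/L$ and $\|\Lambda\|_{\rm op}\le1/2$. The outcome density is $p_e=\det\nabla e$.

We observe $G$ independent groups. Let $\hat p$ be the projection estimator of $p_e$ on piecewise polynomials of degree $\lfloor s\rfloor$, over a regular grid with mesh of order $G^{-1/(2s+m)}$. Choose $\hat e\in\mathcal S$ to minimize $\|p_{\hat e}-\hat p\|_{L^2}$ up to $1/G$, and let $\hat\Lambda$ be its matrix of marginal effects.

**Theorem 3.1 (Rate of convergence).** *There is a constant $K$, depending only on $(m,s,L)$, such that*
$$\sup_{e\in\mathcal S}\operatorname E\|\hat\Lambda-\Lambda\|_P^2\le K\,G^{-2s/(2s+m)}.$$
*For $m=2$ and $L$ sufficiently large, every estimator has maximal risk at least a positive constant times $G^{-2s/(2s+2)}$.*

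In pairs, the marginal peer effect can thus be estimated as accurately, in order, as a bivariate density of the same smoothness.

## 4 Conclusion

In stable pairs and moderately interacting groups, independence of types determines a nonparametric model of peer effects once the direction of influence is given. The linear-in-means model supplies that direction through its symmetric weights. Within this range, identification survives when linearity is dropped and reciprocity is kept.

Several questions remain. For $m\ge3$, we do not know whether the bound $1/2$ can be removed, and we do not claim an analogue of Proposition 2.1. We use four groups per urn where the linear model needs two, and we do not know whether fewer would suffice. Our estimation results cover a single urn and do not provide confidence sets.

# Appendix

## A Preliminaries

For two structures, define at each $y$
$$B=I-\Lambda,\qquad\tilde B=I-\tilde\Lambda,\qquad R=\tilde BB^{-1},\qquad\gamma_i=R_{ii}(R^{-1})_{ii}.$$
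Let $q_i=\partial_ie_i$ and $\tilde q_i=\partial_i\tilde e_i$. Then $\nabla e=\operatorname{diag}(q)B$, so $B$ is invertible, and likewise $\tilde B$. Let $T=\tilde e\circ e^{-1}$ and $S=T^{-1}$. The chain rule gives
$$\partial_iT_i(e(y))=\frac{\tilde q_i}{q_i}R_{ii},\qquad\partial_iS_i(\tilde e(y))=\frac{q_i}{\tilde q_i}(R^{-1})_{ii}. \tag{4}$$
The product of these two derivatives is $\gamma_i(y)$, which depends only on the marginal effects.

### A.1 An Information Inequality

**Lemma A.1.** *Fix $i$. Suppose $Y$ has a density on $\mathcal Y$, and that $R_{ii}>0$ and $(R^{-1})_{ii}>0$ everywhere.*

*(i) If the right side is finite, then*
$$\operatorname E\log\gamma_i(Y)\le\operatorname{MI}(\epsilon_i;\epsilon_{-i})+\operatorname{MI}(\tilde\epsilon_i;\tilde\epsilon_{-i}).$$

*(ii) If the structures are observationally equivalent and $\gamma_i\ge1$ everywhere, then $F_i\circ e_i=\tilde F_i\circ\tilde e_i$.*

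*Proof.* Let $f$, $f_i$ and $f_{-i}$ be the densities of $\epsilon$, $\epsilon_i$ and $\epsilon_{-i}$, and use tildes for the second structure. Define the almost surely positive variables
$$Z=\frac{\tilde f_i(\tilde\epsilon_i)\,\partial_iT_i(\epsilon)\,f_{-i}(\epsilon_{-i})}{f(\epsilon)},\qquad\tilde Z=\frac{f_i(\epsilon_i)\,\partial_iS_i(\tilde\epsilon)\,\tilde f_{-i}(\tilde\epsilon_{-i})}{\tilde f(\tilde\epsilon)}.$$
For fixed $z_{-i}$, the map $z_i\mapsto T_i(z)$ is defined on an interval and is strictly increasing by (4). A one-dimensional change of variables gives
$$\operatorname EZ\le\int f_{-i}(z_{-i})\left[\int\tilde f_i(T_i(z))\,\partial_iT_i(z)\,dz_i\right]dz_{-i}\le1.$$
In the same way, $\operatorname E\tilde Z\le1$.

(i) By (4),
$$\log\gamma_i=\log Z+\log\tilde Z+\log\frac{f}{f_if_{-i}}(\epsilon)+\log\frac{\tilde f}{\tilde f_i\tilde f_{-i}}(\tilde\epsilon).$$
The first two terms have nonpositive expectations, because $\log z\le z-1$. The last two are integrable, and their expectations are the mutual informations.

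(ii) Under independence, $Z\tilde Z=\gamma_i\ge1$. Hence
$$\operatorname E(Z+1/Z)\le\operatorname E(Z+\tilde Z)\le2,$$
which forces $Z=1$ almost surely. Since $f>0$ almost everywhere on the range of $e$, we have $\tilde f_i(T_i(z))\,\partial_iT_i(z)=f_i(z_i)$ for almost every $z$.

Integrate in $z_i$. For almost every $z_{-i}$, the difference $\tilde F_i(T_i(z))-F_i(z_i)$ is constant in $z_i$. The function $F_i$ takes every value in $(0,1)$ and $0\le\tilde F_i\le1$, so the constant is zero. Continuity extends the equality to all $z$. ∎

### A.2 Matrix Inequalities

**Lemma A.2.** *At any $y$ where condition (i) or (iii) of Theorem 2.1 holds, $R_{ii}>0$, $(R^{-1})_{ii}>0$ and $\gamma_i\ge1$ for all $i$.*

*Proof.* For (i), write $(a,b)=(\Lambda_{12},\Lambda_{21})$, and similarly with tildes. Then
$$R=\frac1{1-ab}\begin{pmatrix}1-\tilde ab&a-\tilde a\\ b-\tilde b&1-a\tilde b\end{pmatrix},\qquad\det R=\frac{1-\tilde a\tilde b}{1-ab}>0. \tag{5}$$
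Since $R_{12}R_{21}\ge0$, we have $R_{11}R_{22}\ge\det R>0$. If both diagonal entries were negative, then $\tilde ab>1$ and $a\tilde b>1$. This would give $|ab||\tilde a\tilde b|>1$, contradicting stability. Both entries are therefore positive, and $\gamma_1=\gamma_2=R_{11}R_{22}/\det R\ge1$.

For (iii), the claim is symmetric in the two structures, so suppose $\tilde\Lambda\ge\Lambda$. The Neumann series shows that $B^{-1}$ and $\tilde B^{-1}$ are nonnegative. Hence $R=I-(\tilde\Lambda-\Lambda)B^{-1}$ has nonpositive off-diagonal entries. Also, $R^{-1}=I+(\tilde\Lambda-\Lambda)\tilde B^{-1}$ is nonnegative with positive diagonal. The identity $(RR^{-1})_{ii}=1$ gives
$$\gamma_i=1-\sum_{j\ne i}R_{ij}(R^{-1})_{ji}\ge1,$$
and therefore $R_{ii}>0$. ∎

**Lemma A.3.** *Let $\Lambda$ and $\tilde\Lambda$ have zero diagonals and spectral norms at most $\rho\le1/2$. Define*
$$\Delta=\Lambda-\tilde\Lambda,\qquad U=R-I,\qquad V=I-R^{-1},\qquad\nu=\sqrt{2|U|^2+2|V|^2}.$$
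*Then $R_{ii}>1/2$, $(R^{-1})_{ii}>1/2$, $|\Delta|\le(1+\rho)\nu/2$, and*
$$2\sum_{i=1}^m\log\gamma_i\ge\Big(\frac12-\frac45\rho^2\Big)\nu^2-\big(|\Delta-\Delta'|+\rho\nu\big)^2. \tag{6}$$

*Proof.* We first bound the diagonals. Let $g$ be the $i$th column of $B^{-1}$. Then $g_{-i}=(\Lambda g)_{-i}$, so $|g_{-i}|\le|g|/2$, that is, $|g_{-i}|\le|g_i|/\sqrt3$. Because the diagonals of $\Lambda$ and $\tilde\Lambda$ vanish,
$$|(\Lambda g)_i|,\ |(\tilde\Lambda g)_i|\le\tfrac12|g_{-i}|\le c\,|g_i|,\qquad c=\frac1{2\sqrt3}<\frac13.$$
The equation $g_i-(\Lambda g)_i=1$ now gives $g_i\ge1/(1+c)$. Consequently
$$R_{ii}=g_i-(\tilde\Lambda g)_i\ge\frac{1-c}{1+c}>\frac12.$$
Exchanging the structures gives the bound for $R^{-1}$.

Next, $UB=V\tilde B=\Delta$. Thus $|\Delta|\le(1+\rho)\min(|U|,|V|)\le(1+\rho)\nu/2$, and
$$U=\Delta+U\Lambda,\qquad V=\Delta+V\tilde\Lambda. \tag{7}$$
Since $\Delta$ has zero diagonal, (7) implies $\sum_iU_{ii}^2\le\rho^2|U|^2$ and $\sum_iV_{ii}^2\le\rho^2|V|^2$.

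We use the inequality $\log(1+x)\ge x-\frac45x^2$ for $x\ge-1/2$. To verify it, note that the difference of the two sides is positive at $-1/2$ and zero at $0$. It increases on $[-1/2,-3/8]$, decreases on $[-3/8,0]$, and increases thereafter.

Apply this inequality at $x=U_{ii}$ and $x=-V_{ii}$. Since $U-V=R+R^{-1}-2I=UV$, we obtain
$$2\sum_i\log\gamma_i\ge2\operatorname{tr}(UV)-\frac45\rho^2\nu^2.$$
Finally, $2\operatorname{tr}(UV)=\nu^2/2-|U'-V|^2$, and (7) gives
$$|U'-V|\le|\Delta-\Delta'|+\rho(|U|+|V|)\le|\Delta-\Delta'|+\rho\nu.$$
Combining these bounds proves (6). ∎

## B Proofs

### B.1 Proof of Theorem 2.3 and Remark 2.1

We may assume that the mutual informations are finite.

(i) Lemma A.3 supplies the positivity required by Lemma A.1. The variables $\nu(Y)$ and $\log\gamma_i(Y)$ are bounded. Take expectations in (6), and use Lemma A.1(i) and Minkowski's inequality. Since $\Delta-\Delta'=A-\tilde A$,
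$$\Big(\frac12-\frac45\rho^2\Big)\|\nu\|_P^2\le\big(\|A-\tilde A\|_P+\rho\|\nu\|_P\big)^2+2\mathcal I(e)+2\mathcal I(\tilde e).$$
Taking square roots gives
$$\Big(\sqrt{\tfrac12-\tfrac45\rho^2}-\rho\Big)\|\nu\|_P\le\|A-\tilde A\|_P+\sqrt{2\mathcal I(e)+2\mathcal I(\tilde e)}.$$
The coefficient on the left is positive for $\rho\le1/2$. The bound $|\Delta|\le(1+\rho)\nu/2$ then yields (3).

Conjugating both matrices by $D$ replaces $R$ with $DRD^{-1}$. This leaves the diagonals of $R$ and $R^{-1}$ unchanged. Lemma A.3 can therefore be applied to the conjugated matrices, which gives the extension in Remark 2.1.

(ii) By (5), the diagonal entries of $R$ and $R^{-1}$ are positive, and
$$\gamma_1=\frac{(1-\lambda\tilde\lambda)^2}{(1-\lambda^2)(1-\tilde\lambda^2)}=\cosh^2\big(\operatorname{artanh}\lambda-\operatorname{artanh}\tilde\lambda\big).$$
Apply Lemma A.1(i). ∎

### B.2 Proof of Theorem 2.1

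Parts (i) and (iii) follow from Lemmas A.2 and A.1(ii).

For part (ii), the right side of (3) is zero. The density of $Y$ is positive almost everywhere and the marginal effects are continuous, so $\Lambda=\tilde\Lambda$ on $\mathcal Y$. Hence $R=I$, and $\nabla T$ is diagonal with positive diagonal entries. The domain of $T$ is a product of intervals, so each $T_i$ is a strictly increasing function of $z_i$ alone. Thus $\tilde e_i=T_i(e_i)$, and the two structures assign the same ranks. ∎

### B.3 Proof of Theorem 2.2

Theorem 2.1(i) shows that (iii) implies (i), and (i) plainly implies (ii).

Suppose (iii) fails, so that $(a-\tilde a)(b-\tilde b)<0$ for two points of $\mathcal C$. Take the corresponding linear structures $e(y)=By$ and $\tilde e(y)=\tilde By$. Let $\epsilon\sim N(0,\operatorname{diag}(\omega_1,\omega_2))$ and $Y=B^{-1}\epsilon$. Then $\tilde\epsilon=R\epsilon$, and
$$\operatorname{Cov}(\tilde\epsilon_1,\tilde\epsilon_2)=R_{11}R_{21}\omega_1+R_{12}R_{22}\omega_2.$$
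By (5), $R_{11},R_{22}>0$ and $R_{12}R_{21}<0$. The covariance therefore vanishes for some $\omega_1,\omega_2>0$. The two structures are then observationally equivalent but have different marginal effects, so (ii) fails. ∎

### B.4 Proof of Proposition 2.1

Work on the torus $\mathbb R^2/(2\mathbb Z)^2$. Let $\mathcal B_1$ be the space of pairs $(u,v)$ of $C^{1+\beta}$ functions such that $u$ is odd in $y_1$ and even in $y_2$, while $v$ is even in $y_1$ and odd in $y_2$. Let $\mathcal B_0$ be the space of pairs $(\pi,a)$ of $C^\beta$ functions such that $\pi$ is even in each variable with mean zero, while $a$ is odd in each variable. Reflection extends $(p-1,a_0)$ to an element of $\mathcal B_0$ with comparable norm.

For $e(y)=y+(u,v)$, define
$$\Phi(u,v)=(\det\nabla e-1,\ A_{12})=\Big(\partial_1u+\partial_2v+\partial_1u\,\partial_2v-\partial_2u\,\partial_1v,\ \ \frac{\partial_1v}{1+\partial_2v}-\frac{\partial_2u}{1+\partial_1u}\Big).$$
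The first component integrates to zero on the torus, and both components have the required parities. Since $C^\beta$ is a Banach algebra, $\Phi$ is a smooth map from a neighborhood of zero in $\mathcal B_1$ into $\mathcal B_0$.

Its derivative at zero is $(u,v)\mapsto(\partial_1u+\partial_2v,\ \partial_1v-\partial_2u)$. An element of the kernel is harmonic, hence constant, hence zero by parity. Let $N$ be the inverse of the Laplacian on mean-zero functions. By the Schauder estimate, $N$ is bounded from $C^\beta$ to $C^{2+\beta}$. The derivative therefore has the bounded inverse
$$u=\partial_1N\pi-\partial_2Na,\qquad v=\partial_2N\pi+\partial_1Na.$$
For small $\delta$, the inverse function theorem gives a small solution of $\Phi(u,v)=(p-1,a_0)$.

The resulting map $e$ is $C^1$-close to the identity, so it is a diffeomorphism of $\mathbb R^2$ with $\partial_ie_i>0$. Parity and periodicity give $e_i(y)=y_i$ when $y_i\in\{0,1\}$. Thus $e$ restricts to a stable structure from $\mathcal Y$ onto itself, with density $\det\nabla e=p$ and asymmetry $a_0$.

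Any two structures with the same asymmetry satisfy $\Lambda_{12}-\tilde\Lambda_{12}=\Lambda_{21}-\tilde\Lambda_{21}$. Uniqueness among all stable structures follows from Theorem 2.1(i). ∎

### B.5 Proof of Theorem 2.4

We use four groups to estimate a squared conditional covariance without bias, as in conditional independence testing (Canonne et al., 2018).

Let $H_i=(X_i,\tilde e_i(Y,X))$, which is a function of the observed variables. Fix $i$ and bounded measurable functions $\psi$ and $\chi$. Let $\psi_g$ and $\chi_g$ be the values of $\psi(H_i)$ and $\chi(H_{-i})$ in group $g$, and set
$$Q=(\psi_1-\psi_2)(\chi_1-\chi_2)(\psi_3-\psi_4)(\chi_3-\chi_4).$$
In the first model the groups are i.i.d. given $\alpha$, so
$$\operatorname EQ=4\operatorname E\big[\operatorname{Cov}(\psi(H_i),\chi(H_{-i})\mid\alpha)^2\big].$$
The same formula holds in the second model with its own latent state. There, Assumption 3(a) makes the conditional covariance zero. Both models imply the same distribution of $Q$, so the conditional covariance in the first model is zero almost surely.

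Let $\psi$ and $\chi$ range over indicators of lower orthants with rational corners. It follows that, for almost every $\alpha$, each $H_i$ is independent of $H_{-i}$ given $\alpha$. The $H_i$ are therefore mutually independent given $\alpha$. Fix one such $\alpha$ for which Assumption 3 holds.

Under this conditional law, the pairs $(X_i,\epsilon_i)$ are independent across $i$, and so are the pairs $(X_i,\tilde\epsilon_i)$. Hence, for $\mu$-almost every $x$, both type vectors have independent components given $X=x$. Their marginal distribution functions $F_i(\cdot\mid x_i)$ and $\tilde F_i(\cdot\mid x_i)$ depend on $x$ only through $x_i$. By Assumption 3(b), these are continuous and strictly increasing on the respective type intervals.

Theorem 2.1 now gives
$$\tilde F_i(\tilde e_i(y,x)\mid x_i)=F_i(e_i(y,x)\mid x_i)\quad\text{for all }y.$$
Take $\phi_i(z,x_i)=\tilde F_i^{-1}(F_i(z\mid x_i)\mid x_i)$. ∎

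### B.6 Proof of Proposition 3.1

Write $\lambda=\Lambda_{12}=\Lambda_{21}$, so that $\nabla e_1=q_1(1,-\lambda)$. Define the positive ratios
$$r_\pm=\frac{\partial_1\varphi\pm\partial_2\varphi}{\partial_1e_1\pm\partial_2e_1}=\frac{\partial_1\varphi\pm\partial_2\varphi}{q_1(1\mp\lambda)}.$$
The first column of $(\nabla e)^{-1}$ is $(1,\lambda)'/[q_1(1-\lambda^2)]$. Therefore
$$\frac{\partial}{\partial z_1}\varphi(e^{-1}(z))=\frac{\partial_1\varphi+\lambda\partial_2\varphi}{q_1(1-\lambda^2)}=\frac{r_++r_-}2.$$
Integrate over $(0,1)^2$. Since $0<\varphi<1$, we obtain $\operatorname E(r_++r_-)\le2$. Hence
$$\operatorname E[\ell(\varphi)-\ell(e_1)]=\operatorname E[\log r_++\log r_-]\le\operatorname E(r_++r_--2)\le0.$$
Equality requires $r_+=r_-=1$ everywhere, so that $\varphi-e_1$ is constant. The function $e_1$ has range $(0,1)$, so this constant is zero. ∎

### B.7 Proof of Theorem 3.1

*Upper bound.* For $e\in\mathcal S$, the density $p_e=\det B\prod_iq_i$ is at least $(2L)^{-m}$ and lies in a fixed ball of $C^s$. With mesh $\tau$, the projection estimator has integrated squared bias $O(\tau^{2s})$ and integrated variance $O(G^{-1}\tau^{-m})$. Hence $\operatorname E\|\hat p-p_e\|_{L^2}^2=O(G^{-2s/(2s+m)})$ uniformly over $\mathcal S$. The estimator $\hat e$ can be chosen measurably from a countable subset of $\mathcal S$ that is dense in $C^1$. By construction,
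$$\|p_{\hat e}-p_e\|_{L^2}\le2\|\hat p-p_e\|_{L^2}+1/G.$$

Condition on the sample, and let $Y$ be a new draw from $p_e$. Mutual information is at most the Kullback–Leibler divergence from any product measure, and this divergence is invariant under diffeomorphisms. Comparing the law of $\hat e(Y)$ with the uniform law gives
$$\mathcal I(\hat e)\le m\operatorname{KL}(p_e\,\|\,p_{\hat e})\le m\int\frac{(p_e-p_{\hat e})^2}{p_{\hat e}}\le m(2L)^m\|p_e-p_{\hat e}\|_{L^2}^2.$$
Both structures are reciprocal and $\mathcal I(e)=0$. Thus (3) gives $\|\hat\Lambda-\Lambda\|_P^2\le2C(1/2)^2\,\mathcal I(\hat e)$. Taking expectations proves the upper bound.

*Lower bound.* We first construct a reciprocal structure that differs from the identity only on a small square. Let $u\not\equiv0$ be smooth, supported in $J=[-1/4,1/4]^2$, and odd in $y_1$. For small $t$, set
$$e_1^t=y_1+tu,\qquad\lambda^t=-\frac{t\,\partial_2u}{1+t\,\partial_1u}.$$
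Let $e_2^t(y)$ be the value at $y_1=-1/2$ of the solution of $dy_2/dy_1=\lambda^t$ that passes through $y$. Then $\partial_1e_2^t+\lambda^t\partial_2e_2^t=0$, so both marginal effects equal $\lambda^t$.

The function $\lambda^t$ is odd in $y_1$, so every solution of the differential equation is even in $y_1$. Since $\lambda^t$ vanishes outside $J$, the map $e^t$ is the identity outside $J$. By smooth dependence on $t$, $e^t-\mathrm{id}$ is $O(t)$ in every $C^k$ norm. Moreover, $\int(\lambda^t)^2\asymp t^2$.

Now divide $(0,1)^2$ into $n^2$ equal squares, where $n=\lceil G^{1/(2s+2)}\rceil$, and put $t=cn^{-s}$. On the square with center $y^0$, use either the identity or the map
$$y\mapsto y^0+n^{-1}e^t\big(n(y-y^0)\big).$$
The resulting $2^{n^2}$ maps differ from the identity by $O(c)$ in $C^{s+1}$. For small $c$ and large $L$, they all belong to $\mathcal S$, and their densities are $1+O(t)$.

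Consider two of these maps that differ on one square. Their marginal effects are at squared $L^2$ distance of order $t^2/n^2$. The Kullback–Leibler divergence between the two samples is $O(Gt^2/n^2)=O(c^2)$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, if the divergences between neighboring vertices of a hypercube are bounded by a constant, then every estimator has maximal expected Hamming error at least a constant fraction of the dimension. Given any estimator of $\Lambda$, choose on each square the nearer of the two possibilities in $L^2$. Each wrong choice implies a squared error at least of order $t^2/n^2$ on that square. The norm $\|\cdot\|_P$ is uniformly equivalent to the $L^2$ norm on this family. The maximal risk is therefore at least of order
$$n^2\cdot t^2/n^2=t^2\asymp G^{-2s/(2s+2)}.\qquad∎$$
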